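\documentclass[conference,10pt,twocolumn,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs,paralist,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\Ha}{\mathscr{H}}
\newcommand{\Hb}{\mathscr{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HBP}{$\Ha$-BP}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\spark}{spark}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

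\begin{document}

\title{Sparsity Patterns at Minimal Coherence in\\ Infinite-Dimensional Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the uncertainty relations and recovery thresholds of Pope and B\"olcskei can be improved for sampling operators of minimal coherence. We show that, for infinite-dimensional subspaces and parameters above an absolute constant $m_0$, these bounds are the only restrictions on which small supports occur as minimal ones. For every $n\ge m_0$, any family of support pairs with $|\cU||\cV|\ge n$ is realized by two mutually unbiased decompositions into $n$ subspaces, with no other minimal support pair of total size at most $n/36$. For every $n$ and every real rate $m\in[m_0,n/2]$, any family of supports with sizes between $1+1/\mu$ and $m/36$ is realized, in the same sense, in the kernel of an operator whose coherence $\mu$ meets the Welch bound. At the other extreme, for $m\in[m_0,n-m_0]$, the Welch bound is met by an operator for which basis pursuit recovers all signals occupying at most $m/100$ subspaces. All three results follow from one dilation theorem.
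\end{abstract}

\section{Introduction}
Coherence is the most widely used certificate for sparse signal recovery, and much work has gone into making it as small as possible. Pope and B\"olcskei \cite{PB} carried the coherence-based theory \cite{DS,EB,DE,EKB,Eldar} over to signals that occupy a few out of $n$ subspaces of a Hilbert space. Two inequalities are central to their work. A non-zero signal in the kernel of an operator with coherence $\mu$ occupies at least $1+1/\mu$ subspaces. The supports $\cU,\cV$ of a non-zero signal in two orthogonal decompositions with mutual coherence $\mu$ satisfy $|\cU||\cV|\ge 1/\mu^2$.

Wasteful operators, such as a regular simplex padded with orthonormal vectors, easily meet bounds of this kind. We ask whether the bounds can be improved for operators of \emph{minimal} coherence. These operators obey a rigid system of equations, and what is known about them in finite dimensions depends on arithmetic. For the discrete Fourier transform of composite length, Dirac combs attain the second inequality \cite{DS}, while for prime length a much stronger inequality holds \cite{Tao}. Families attaining the first inequality have been built from combinatorial designs \cite{Steiner,FJKM}. Even the existence of finite-dimensional operators meeting the Welch bound is described in \cite{BFJM} as mostly open.

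We show that the arithmetic disappears when the subspaces are infinite-dimensional, as \cite{PB} permits. With $m_0$ an absolute constant, we construct
\begin{inparaenum}[(i)]
\item for every $n$ and every real rate $m\in[m_0,n/2]$, operators of minimal coherence whose minimal kernel supports of size at most $m/36$ are prescribed, subject only to the first inequality,
\item for $m\in[m_0,n-m_0]$, operators of minimal coherence whose basis pursuit threshold is linear in $m$, and
\item for every $n\ge m_0$, pairs of decompositions of minimal mutual coherence whose minimal support pairs of total size at most $n/36$ are prescribed, subject only to the second inequality.
\end{inparaenum}

Our main tool is a dilation theorem. It starts from a finite matrix that satisfies the obvious semidefinite constraints and a non-degeneracy condition. It extends this matrix, one layer at a time, to an exact solution of the minimal coherence equations, without creating new sparse eigenvectors. The theorems are proved in the appendices. We do not compute $m_0$, and we make no existence claim for finite-dimensional subspaces.

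\subsubsection*{Notation}
We write $[n]=\{1,\dots,n\}$. Projections and direct sums are orthogonal, and $\bar P=I-P$ for a projection $P$. The adjoint and the pseudo-inverse of $A$ are $A^*$ and $A^\dagger$. On a space with $n$ summands, $E_i$ is the projection onto the $i$th summand and $E_\cS=\sum_{i\in\cS}E_i$. The blocks of $A$ are $A_{ki}=E_kAE_i$, we read $A_{ki}^*$ as $(A_{ki})^*$, and $\sD(A)=\sum_iA_{ii}$. For a vector $v$, we set $\supp v=\{i:E_iv\ne0\}$, $\|v\|_0=|\supp v|$, and $\|v\|_1=\sum_i\|E_iv\|$. We call $v$ \emph{flat} if its non-zero components $E_iv$ have equal norms.

\section{Signal and Sampling Model}
We use the model of \cite{PB}. The signal space is $\Ha=\bigoplus_{i=1}^n\Ha^{(i)}$, with $n\ge2$ non-zero summands. A \emph{sampling operator} is a bounded linear map $\Phi\colon\Ha\to\Hb$ whose restrictions $\varphi_i$ to the $\Ha^{(i)}$ satisfy\footnote{In infinite dimensions this is stronger than injectivity of $\varphi_i$. It is needed for the coherence to be defined.} $\omega_{\min}(\varphi_i)=\inf_{\|x\|=1}\|\varphi_ix\|>0$. Its coherence is
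\[
\mu(\Phi)=\max_{i\ne j}\frac{\|\varphi_i^*\varphi_j\|}{\omega_{\min}^2(\varphi_i)},
\]
and $\spark(\Phi)$ is the least value of $\|v\|_0$ over non-zero $v\in\ker\Phi$. Applying $\varphi_i^*$ to $\Phi v=0$, with $i$ the index of a largest component of $v$, gives the bound stated in \cite[Sec.~IV]{PB},
\begin{equation}\label{eq:spark}
\spark(\Phi)\ge1+1/\mu(\Phi).
\end{equation}
The programs $\Ha$-P0 and \HBP{} minimize $\|\cdot\|_0$ and $\|\cdot\|_1$, respectively, among the signals consistent with the samples. By \cite[Thms.~2--4]{PB}, these programs and the greedy algorithm $\Ha$-OMP recover every $v$ with $\|v\|_0\le s$ if
\begin{equation}\label{eq:thr}
s<\big(1+1/\mu(\Phi)\big)/2.
\end{equation}

To speak of minimal coherence we need a sampling rate that does not rely on counting dimensions.
\begin{defn}[Rate]
Let $\Pi$ be the projection onto $(\ker\Phi)^\perp$. The \emph{rate} of $\Phi$ is $m(\Phi)=\sum_{i=1}^n\|\Pi E_i\|^2$.
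\end{defn}
The $i$th term is the largest fraction of the energy of a signal in $\Ha^{(i)}$ that the samples retain. For one-dimensional subspaces $m(\Phi)$ is the rank of $\Phi$. Further cases are discussed in Sec.~\ref{sec:disc}.

\section{Minimal Coherence}
The Welch bound \cite{Welch} and its version for subspaces \cite{LS,CTX} take the following form.

\begin{prop}[Welch bound]
Every sampling operator of rate $m$ satisfies
\begin{equation}\label{eq:welch}
\mu(\Phi)\ge\mu_{n,m}\triangleq\sqrt{\frac{n-m}{m(n-1)}}.
\end{equation}
\end{prop}
\begin{IEEEproof}
Let $G=\Phi^*\Phi$, $\mu=\mu(\Phi)$, and $g=\omega_{\min}^2(\varphi_i)$. Since $Gx\in\ran\Pi$, we have $\|\Pi x\|\ge\langle Gx,x\rangle/\|Gx\|$. Take unit vectors $x\in\Ha^{(i)}$ with $G_{ii}x-gx\to0$, and use $\|G_{ji}\|\le\mu g$ for $j\ne i$. This yields $\|\Pi E_i\|^2\ge(1+(n-1)\mu^2)^{-1}$. Now sum over $i$.
\end{IEEEproof}

For $1\le m\le n-1$ we put
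\begin{equation}\label{eq:ab}
a=1/\mu_{n,m},\qquad b=(n-1)\mu_{n,m}.
\end{equation}
Then $ab=n-1$, $1+b/a=n/m$, $a^2\ge m$, and $b^2\ge n-m$. If $m\le n/2$, then also $a\le b$ and $a^2\le2m$.

\begin{defn}[Optimal operator]
A sampling operator $\Phi$ is \emph{optimal of rate $m$} if $\Phi^*\Phi=I+U/a$, where $U_{ii}=0$, the blocks $U_{ki}\colon\Ha^{(i)}\to\Ha^{(k)}$ are unitary for $k\ne i$, and $(bI-U)(aI+U)=0$.
\end{defn}
For such an operator $\Pi=(m/n)\Phi^*\Phi$. Its rate is therefore $m$, and \eqref{eq:welch} holds with equality. In the language of frame theory, the ranges of the $\varphi_i$ form an equi-isoclinic tight fusion frame.

Next, let $\Phi\colon\Ha_1\to\Hb$ and $\Psi\colon\Ha_2\to\Hb$ be unitary sampling operators with $n$ subspaces each. Their mutual coherence \cite{PB} is $\max_{i,j}\|\psi_j^*\varphi_i\|$. It is at least $1/\sqrt n$, because $\sum_j\|\psi_j^*\varphi_ix\|^2=\|x\|^2$.

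\begin{defn}[Unbiased pair]
The unitary sampling operators $\Phi$ and $\Psi$ form an \emph{unbiased pair} if $\sqrt n\,\psi_j^*\varphi_i$ is unitary for all $i,j\in[n]$.
\end{defn}

\section{Converse to the Recovery Thresholds}
From here on, $m_0$ denotes a sufficiently large absolute constant. Every operator we construct acts on separable, infinite-dimensional subspaces.

\begin{thm}[Prescribed kernel supports]\label{thm:ker}
Let $n$ be an integer and $m$ a real number with $m_0\le m\le n/2$. Let $\fF$ be any family of sets $\cS\subseteq[n]$ with
\[
1+1/\mu_{n,m}\le|\cS|\le m/36.
\]
Then there is an optimal operator $\Phi$ of rate $m$ such that
\begin{enumerate}
\item every $\cS\in\fF$ is the support of a flat vector in $\ker\Phi$;
\item the support of every non-zero $v\in\ker\Phi$ with $\|v\|_0\le m/36$ contains a member of $\fF$.
\end{enumerate}
\end{thm}

Together with \eqref{eq:spark}, this is a characterization. Take any family of sets of size at most $m/36$, none of which contains another. It is the family of minimal kernel supports of size at most $m/36$ of some optimal operator of rate $m$ if and only if all its members have size at least $1+1/\mu_{n,m}$.

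\begin{cor}\label{cor}
Let $m_0\le m\le n/2$. Every integer in $[1+1/\mu_{n,m},\,m/36]$ is the spark of an optimal operator of rate $m$. For one of these operators, all signals with $\|v\|_0\le s$ can be recovered, by any method, only if the integer $s$ satisfies \eqref{eq:thr}.
\end{cor}
\begin{IEEEproof}
Let $\fF$ consist of a single set of the desired size. For the second claim take the size $r=\lceil1+a\rceil$, which is at most $m/36$ as $a\le\sqrt{2m}$. If \eqref{eq:thr} fails, then $2s\ge r$. The kernel vector is then the difference of two signals that occupy at most $s$ subspaces each.
\end{IEEEproof}

The kernel vector in this proof is flat, so any $(1-\varepsilon)r$ of its non-zero components carry the fraction $1-\varepsilon$ of $\|v\|_1$. Hence the bound $|\cS|\ge(1-\varepsilon)(1+1/\mu)$ of \cite[Th.~1]{PB}, for kernel vectors that are $\varepsilon$-concentrated to $\cS$, is attained as well, up to rounding $1+1/\mu$.

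For $m\le n/2$ the threshold \eqref{eq:thr} is of order $\sqrt m$. Other operators with the same coherence do far better.

\begin{thm}[Linear threshold]\label{thm:bp}
Let $n$ be an integer and $m$ a real number with $m_0\le m\le n-m_0$. There is an optimal operator of rate $m$ for which \HBP{} recovers every $v$ with $\|v\|_0\le m/100$. For every optimal operator of rate $m$, \HBP{} fails on some $v$ with $\|v\|_0=\lceil m\rceil+1$.
\end{thm}

\section{Discussion of the Converse}\label{sec:disc}
We now compare these results with what is known in the settings covered by \cite{PB}.

\subsection{Sparse signals}
For one-dimensional subspaces, the optimal operators are the equiangular tight frames of $n$ vectors in $\C^m$. For $m\ge2$ these can exist only if $n\le m^2$, by Gerzon's bound (see \cite{BFJM}). Equality in \eqref{eq:spark} holds exactly when the frame contains a regular simplex \cite{FJKM}, as Steiner frames do \cite{Steiner}. This is the closest precedent for Corollary~\ref{cor}, and the kernel vectors in Theorem~\ref{thm:ker} also come from regular simplices. In the scalar case the simplex must have exactly $1+1/\mu$ vertices. Theorem~\ref{thm:ker} needs no integrality condition, allows simplices of all sizes in its range, and excludes all other small dependencies.

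\subsection{Block-sparse signals}
If the subspaces have finite dimension $d$, an optimal operator has rank $md$. Thus $m$ is the usual number of measurements per block dimension, and irrational rates require infinite-dimensional subspaces. Finite-dimensional constructions include $m=2$ for every $n$ \cite{FGI}, families from representations of symmetric groups \cite{FIJM}, and families from conference matrices \cite{FI}. For integer $m$, the results of \cite{FKN} give arbitrarily many $d$-dimensional subspaces of $\C^{md}$ with coherence $1/\sqrt m$, for suitable $d$. This approaches \eqref{eq:welch} without meeting it. Iverson and Miller \cite{IM} give explicit tight fusion frames whose restricted isometry constants beat every coherence-based estimate by a constant factor. For $m\le n/2$, the gain in Theorem~\ref{thm:bp} is of order $\sqrt m$, at the price of infinite dimension.

\subsection{Multi-band signals}
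Multi-coset sampling of $n$ bands with $m$ cosets acts at each frequency through one $m\times n$ matrix $\Lambda$ of rank $m$, and $\mu(\Phi)=\mu(\Lambda)$ \cite[Sec.~V-C]{PB}. Its rate in our sense is the number of cosets. By Gerzon's bound it cannot be optimal if $m\ge2$ and $n>m^2$. Our operators can be made to act on the same signal space, for $m\ge m_0$ and arbitrarily large $n$. We do not claim that they can be implemented by filters.

\subsection{Relation to further results}
Kruglyak, Rabanovich, and Samoilenko \cite{KRS} determined which multiples of the identity are sums of $n$ projections. For $n\ge5$ the admissible multiples include an interval. Theorem~\ref{thm:bp} shows that, for the multiples $n/m$ with $m_0\le m\le n-m_0$, one can impose in addition that $P_iP_jP_i=\mu_{n,m}^2P_i$ for all $i\ne j$.

Our construction applies the unitary dilation of Halmos \cite{Halmos} to all blocks of a matrix at once. Layer-by-layer extension of positive data is familiar from positive definite functions on free groups \cite{BT}. The new difficulty is that the blocks are tied together by a quadratic equation.

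\section{Converse to the Uncertainty Relation}
Let $\Phi,\Psi$ be an unbiased pair. We call $(\supp u,\supp v)$ a \emph{support pair} if $\Phi u=\Psi v\ne0$. Since $\|E_\cV\Psi^*\Phi E_\cU\|^2\le|\cU||\cV|/n$, every support pair $(\cU,\cV)$ satisfies
\begin{equation}\label{eq:ur}
|\cU||\cV|\ge n.
\end{equation}
This is \cite[Th.~5]{PB} for perfectly concentrated signals at minimal mutual coherence.

\begin{thm}[Prescribed support pairs]\label{thm:ur}
Let $n\ge m_0$, and let $\fF$ be any family of pairs $(\cU,\cV)$ of subsets of $[n]$ that satisfy \eqref{eq:ur}. Then there is an unbiased pair such that
\begin{enumerate}
\item every member of $\fF$ is a support pair, with $u$ and $v$ flat;
\item every support pair $(\cU',\cV')$ with $|\cU'|+|\cV'|\le n/36$ satisfies $\cU'\supseteq\cU$ and $\cV'\supseteq\cV$ for some $(\cU,\cV)\in\fF$.
\end{enumerate}
\end{thm}

Taking $\fF$ as large as possible gives a single unbiased pair for which $(\cU,\cV)$ is a support pair \emph{if and only if} \eqref{eq:ur} holds. For this pair, signals $u\in\ran E_\cU$ and $v\in\ran E_\cV$ can always be separated from $\Phi u+\Psi v$, given $\cU$ and $\cV$, if and only if $|\cU||\cV|<n$.

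\subsection{Orthonormal bases and shift-invariant spaces}
Dirac combs attain \eqref{eq:ur} when $|\cU|$ divides $n$ \cite{DS}, and a band-limited analogue attains it in shift-invariant spaces \cite{Eldar}. For prime $n$, the standard and Fourier bases satisfy $|\cU|+|\cV|\ge n+1$ \cite{Tao}. In contrast, Theorem~\ref{thm:ur} provides $|\cU|=|\cV|=\lceil\sqrt n\,\rceil$ for all $n\ge m_0$, prime or not. Hence no refinement of \eqref{eq:ur} based on the divisors of a large $n$ holds at the level of generality of \cite{PB}. Unbiased pairs are known in quantum information as mutually unbiased measurements \cite{TFRBK}, or as Hadamard matrices of unitaries \cite{FKN}.

Whether Theorems~\ref{thm:ker} and~\ref{thm:ur} hold with finite-dimensional subspaces, for rational $m$ in the former case, is not settled by our method.

\appendices

\section{The Dilation Theorem}
We treat two cases together. In the \emph{hollow} case, $a,b>0$ satisfy $ab=n-1$, and a pair $(k,i)$ is \emph{active} if $k\ne i$. In the \emph{full} case, $a=b=\sqrt n$ and all pairs are active. Put $c=b-a$, $\eta=1/\min\{a,b\}$, and
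\[
q(x)=(b-x)(a+x)=ab+cx-x^2.
\]
Then $\eta\ge n^{-1/2}$, $\max\{a,b\}\le n\eta$, and $q(c-x)=q(x)$. A \emph{solution} is a bounded self-adjoint $U$ with $q(U)=0$ whose active blocks are unitary and whose other blocks vanish. We write $O(t)$ for a number or operator of norm at most an absolute constant times $t$.

For a family $A_\bullet=(A_1,\dots,A_n)$ of operators, let
\[
\|A_\bullet\|_{\rm c}=\Big\|\sum_kA_k^*A_k\Big\|^{1/2},\quad
\dev(A_\bullet)=\min_B\|A_\bullet-B\|_{\rm c}.
\]
Expanding the square shows that the minimum is attained at the mean $\hat A=\frac1n\sum_kA_k$.

\begin{defn}[Stage]
A \emph{stage} consists of a finite-dimensional space $H=\bigoplus_{i=1}^nH_i\ne\{0\}$, a self-adjoint $X$ on $H$, and positive semidefinite $\Gamma^1,\dots,\Gamma^n$ on $H$ with
\begin{align}
\Delta&\triangleq\textstyle\sum_k\Gamma^k=q(X),\label{eq:s1}\\
\Gamma^k_{ii}&=E_i-X_{ik}X_{ki}\quad\text{for active }(k,i),\label{eq:s2}
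\end{align}
and with $X_{kk}=\Gamma^k_{kk}=0$ in the hollow case. It is \emph{regular} if
\begin{enumerate}
\item[(R1)] $\|\Gamma^k\|\le2$ for all $k$, and the non-zero eigenvalues of $\Delta$ are at least $n/2$;
\item[(R2)] $\Gamma^k\le4\,\sD(\Gamma^k)$ for all $k$;
\item[(R3)] for all $i$ and all $x\in\ran\Delta$ with $E_i\Delta x=0$,
\[\textstyle\sum_k\langle(\Gamma^k_{ii})^\dagger\Gamma^kx,\Gamma^kx\rangle\le32\|x\|^2;\]
\item[(R4)] $\dev(\Gamma^\bullet)\le1/\eta$.
\end{enumerate}
\end{defn}

Compressing a solution $U$ to finite-dimensional subspaces $H_i$ always gives a stage, in which $\Gamma^k$ is the Gram operator of the part of $E_kU|_H$ that leaves $H$. For regular stages the converse holds.

\begin{thm}[Dilation]\label{thm:dil}
There is an absolute constant $\eta_0>0$ with the following property. If $\eta\le\eta_0$, then for every regular stage, $X$ is the compression of a solution $U$ on separable infinite-dimensional spaces $\Ha^{(i)}\supseteq H_i$ such that:
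\begin{enumerate}
\item[(a)] $Ux=Xx$ for $x\in\ker q(X)$.
\item[(b)] Every eigenvector $v$ of $U$ with $\|v\|_0\le1/(36\eta^2)$ lies in $H$.
\item[(c)] If $|\cS|,|\cS'|\le s$, then
\[\|E_\cS UE_{\cS'}\|\le\|X\|+2\sqrt{2s}+4s\eta+O(1).\]
\item[(d)] Suppose that $c=0$ and that a block-diagonal self-adjoint unitary $\sigma$ anticommutes with $X$ and commutes with all $\Gamma^k$. Then $\sigma$ extends to a block-diagonal self-adjoint unitary that anticommutes with $U$.
\end{enumerate}
\end{thm}

Given a stage, let $L=\bigoplus_kL_k$, where each $L_k$ is a copy of $H$. Let $T_k=(\Gamma^k)^{1/2}\colon H\to L_k$ and $T=\sum_kT_k$, so that $T^*T=\Delta$. Let $R$ be the projection of $L$ onto $\ran T$.

\begin{lem}[Adding a layer]\label{lem}
Let $\eta\le\eta_0$ and let the stage be regular. There are operators $Z$ and $\Gamma_+^k$ on $L$ such that
\[
X_+=\begin{pmatrix}X&T^*\\T&Z\end{pmatrix}\quad\text{and}\quad 0\oplus\Gamma^k_+
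\]
form a regular stage on $\bigoplus_i(H_i\oplus L_i)$. The operator $Z$ commutes with $R$, and $\Delta_+=\sum_k\Gamma_+^k$ has range $\ran\bar R$. For $|\cS|,|\cS'|\le s$,
\begin{gather}
\|E_\cS T\|^2\le2s,\qquad\|E_\cS R\|^2\le4s/n,\label{eq:loc}\\
\|E_\cS ZE_{\cS'}\|\le4s\eta+O(1).\label{eq:locZ}
\end{gather}
Finally, a $\sigma$ satisfying the hypothesis of (d) extends to one that satisfies it for the new stage.
\end{lem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dil}]
Iterating Lemma~\ref{lem} gives layers $L^0=H,L^1,L^2,\dots$, maps $T^\ell$ into $L^{\ell+1}$, and operators $Z^\ell,R^\ell$ on $L^\ell$ for $\ell\ge1$. For $\ell\ge1$, the map $T^\ell$ vanishes on the layers below $L^\ell$ and on $\ran R^\ell$. On $\Ha=\bigoplus_\ell L^\ell$, let $U$ be the symmetric tridiagonal operator with diagonal $X,Z^1,Z^2,\dots$ and subdiagonal $T^0,T^1,\dots$. Its finite sections $X^\ell$ satisfy $q(X^\ell)\ge0$, so $U$ is bounded with spectrum in $[-a,b]$.

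For $x\in L^0\oplus\dots\oplus L^\ell$ we have $Ux=X^\ell x+T^\ell x$. By \eqref{eq:s1}, $\langle q(U)x,x\rangle=\langle q(X^\ell)x,x\rangle-\|T^\ell x\|^2=0$, and thus $q(U)=0$. By \eqref{eq:s2}, every active block $U_{ki}$ is an isometry. So is its adjoint $U_{ik}$, and hence $U_{ki}$ is unitary. The other blocks vanish.

Claim (a) follows from $\ker T^0=\ker q(X)$. Claim (c) follows by bounding the three diagonals of $U$ with \eqref{eq:loc} and \eqref{eq:locZ}. Claim (d) follows from the last sentence of the lemma.

For (b), let $Uv=\lambda v$ and $s=\|v\|_0\le1/(36\eta^2)\le n/36$. The component $v_\ell$ of $v$ in $L^\ell$ is supported in $\supp v$. Applying $R^{\ell+1}$ to the eigenvalue equation gives
\[
T^\ell v_\ell=(\lambda I-Z^{\ell+1})R^{\ell+1}v_{\ell+1}.
\]
By \eqref{eq:loc}, the squared norm of the right-hand side is at most
\[
(2n\eta)^2\,\frac{4s}{n}\,\|v_{\ell+1}\|^2\le\frac{4n}9\|v_{\ell+1}\|^2.
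\]
For $\ell\ge1$, by (R1) and \eqref{eq:loc}, that of the left-hand side is at least
\[
\frac n2\|\bar R^\ell v_\ell\|^2\ge\frac n2\Big(1-\frac{4s}n\Big)\|v_\ell\|^2\ge\frac{4n}9\|v_\ell\|^2.
\]
The sequence $(\|v_\ell\|)_{\ell\ge1}$ is therefore non-decreasing. Being square-summable, it vanishes.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem}}
All implied constants depend only on the numbers in (R1)--(R4), and $\eta_0$ is chosen last. Note that $\epsilon\triangleq9/\sqrt n\le9\eta$ is small.

The functional $\dev$ is a seminorm. It satisfies
\[
\dev(A_\bullet)\le\|A_\bullet\|_{\rm c}\le\sqrt n\max_k\|A_k\|
\]
and $\dev(BA_\bullet B^*)\le\|B\|^2\dev(A_\bullet)$. For block-diagonal families it is the maximum of its values on the blocks. If $M_k\le P$ are projections with $\sum_kM_k\le10I$, and $K_k=P-M_k$, then
\begin{equation}\label{eq:comp}
\dev(K_\bullet A_\bullet K_\bullet)\le\dev(A_\bullet)+7\max_k\|A_k\|.
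\end{equation}
To see this, apply $\|\cdot\|_{\rm c}$ to the identity
\begin{multline*}
K_kA_kK_k-P\hat AP\\=K_k(A_k-\hat A)P-K_kA_kM_k-M_k\hat AP.
\end{multline*}

\subsection{Geometry of the new layer}
For active $(i,k)$, let $P_{ik}$ be the projection onto $\ran T_{ik}\subseteq L_i$, so that $P_{ik}=T_{ik}(\Gamma^i_{kk})^\dagger T_{ik}^*$. In the hollow case put $P_{kk}=E_k$. Let $Q_k=\sum_iP_{ik}$, which is a block-diagonal projection, and let $R_k$ be the projection onto $TH_k$. Then $R_k\le R$ and $R_k\le Q_k$. We claim that
\begin{equation}\label{eq:geo}
\textstyle\sum_kQ_k\le5I,\qquad\|Q_k(R-R_k)\|\le\epsilon.
\end{equation}
For fixed $i$, the active $P_{ik}$ sum to $T_i\,\sD(\Gamma^i)^\dagger T_i^*$, which has norm at most $4$ by (R2). This gives the first bound.

Every $y\in\ran R$ equals $Tx$ with $x\in\ran\Delta$, and $\|x\|^2\le2\|y\|^2/n$ by (R1). Together with $\|T_k\|^2\le2$, this proves \eqref{eq:loc}. In particular $\|E_kR\|\le\epsilon$. If also $R_ky=0$, then $E_k\Delta x=0$, and (R3) gives $\|Q_ky\|^2\le(32+2)\|x\|^2\le68\|y\|^2/n$. This is the second bound in \eqref{eq:geo}.

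\subsection{Construction of $Z$}
The operator $Z$ has to meet two sets of linear conditions. The first comes from the quadratic equation. Put
\[
f=(cI-X)\Delta^\dagger,\qquad Y=TfT^*.
\]
As $\Delta=q(X)\ge0$, the spectra of $X$ and $cI-X$ lie in $[-a,b]$. Hence $f$ is self-adjoint with $\|f\|\le2\eta$. We have $Y=RYR$ and $YT=T(cI-X)$, so $\|Y\|\le n\eta$. By \eqref{eq:loc},
\begin{equation}\label{eq:Y}
\|E_\cS YE_{\cS'}\|\le4s\eta\quad\text{for }|\cS|,|\cS'|\le s.
\end{equation}

The second set comes from unitarity of the blocks. Take polar decompositions $T_{ik}=J_{ik}(\Gamma^i_{kk})^{1/2}$, and define the self-adjoint operator $V$ on $L$ by $V_{ki}=-J_{ki}X_{ik}J_{ik}^*$. Then $V_{ki}=P_{ki}V_{ki}P_{ik}$ and $\|V_{ki}\|\le1$. The Cauchy--Schwarz inequality and \eqref{eq:geo} give $\|V\|\le5$. By \eqref{eq:s2}, $X_{ik}(\Gamma^i_{kk})^{1/2}=(\Gamma^k_{ii})^{1/2}X_{ik}$, and therefore
\begin{equation}\label{eq:V}
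V_{ki}T_{ik}=-T_{ki}X_{ik}.
\end{equation}

We want $Z$ to agree with $Y$ on $\ran R$, and $E_kZ$ to agree with $E_kV$ on $\ran Q_k$. These requirements are consistent on $\ran R_k$. Indeed, $cT_{kk}=0$ in both cases, so \eqref{eq:V} gives $E_kVTx=-T_kXx=E_kYTx$ for $x\in H_k$. Thus
\begin{equation}\label{eq:compat}
E_k(V-Y)R_k=0.
\end{equation}
Writing $E_kYQ_k=E_kVR_k+E_kRY(R-R_k)Q_k$, we obtain
\begin{equation}\label{eq:YQ}
\|E_kYQ_k\|\le5+\epsilon^2n\eta=O(1).
\end{equation}

Define the idempotent map $\sP$ by $(\sP A)_{ki}=A_{ki}-\bar P_{ki}A_{ki}\bar P_{ik}$. It preserves self-adjointness, and $E_k(\sP A)Q_k=E_kAQ_k$. With $\sM A=\sum_kE_kAQ_k$ and $\sM'A=\sum_kQ_kAE_k$, we have $\sP=\sM+\sM'-\sM'\sM$. By \eqref{eq:geo}, $\|\sM A\|\le\sqrt5\max_k\|E_kAQ_k\|$ and $\|\sM'A\|\le\sqrt5\|A\|$. For self-adjoint $A$ we have $\sM'A=(\sM A)^*$, and so
\begin{equation}\label{eq:P}
\|\sP A\|\le10\max_k\|E_kAQ_k\|.
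\end{equation}

Let $\mathbb V$ be the real space of self-adjoint $W$ with $\sP W=W$ and $E_kWR_k=0$ for all $k$. The map $\sL W=\sP(\bar RW\bar R)$ takes $\mathbb V$ into itself. For $W\in\mathbb V$,
\[
E_k(W-\bar RW\bar R)Q_k=E_kW(R-R_k)Q_k+E_kRW\bar RQ_k.
\]
By \eqref{eq:geo} and \eqref{eq:P}, it follows that $\|W-\sL W\|\le20\epsilon\|W\|$. Hence $\sL$ is inverted by a Neumann series. By \eqref{eq:compat}--\eqref{eq:P}, $\sP(V-Y)$ lies in $\mathbb V$ and has norm $O(1)$. Set
\[
W=\sL^{-1}\sP(V-Y),\quad Z'=\bar RW\bar R,\quad Z=Y+Z'.
\]
Then $\|W\|=O(1)$, $ZR=RZ=Y$, and $\sP Z=\sP V=V$. In particular $Z_{kk}=0$ in the hollow case, and \eqref{eq:locZ} follows from \eqref{eq:Y}.

Let $F=Z-V$, so that $F_{ki}=\bar P_{ki}Z_{ki}\bar P_{ik}$. We have $\bar P_{ki}W_{ki}\bar P_{ik}=0$, and each block of $W-Z'=WR+RW\bar R$ has norm at most $2\epsilon\|W\|$. Therefore
\begin{equation}\label{eq:F}
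F_{ki}=\bar P_{ki}Y_{ki}\bar P_{ik}+O(n^{-1/2}).
\end{equation}

\subsection{The equations for $\Gamma^k_+$}
From $T^*T=q(X)$ and $ZT=T(cI-X)$ we get $q(X_+)=0\oplus\Delta_+$, where we define $\Delta_+=q(Z)-TT^*$. This operator vanishes on $\ran R$, since $q(Z)T=Tq(X)=TT^*T$. Hence
\begin{equation}\label{eq:Dplus}
\Delta_+=ab\,\bar R+cZ'-Z'^2=n\big(\bar R+O(\eta)\big).
\end{equation}
For an active pair, the $(k,i)$ block of $X_+$ is
\[
\Theta+\begin{pmatrix}0&0\\0&F_{ki}\end{pmatrix},\qquad
\Theta=\begin{pmatrix}X_{ki}&T_{ik}^*\\T_{ki}&V_{ki}\end{pmatrix}.
\]
Here $\Theta$ is the Halmos dilation of $X_{ki}$. Equations \eqref{eq:s2} and \eqref{eq:V} give $\Theta^*\Theta=I_{H_i}\oplus P_{ik}$, and the two summands have orthogonal ranges. Put $C_k=\sum_iF_{ik}F_{ki}$. It follows that positive semidefinite operators $\Gamma_+^k$ complete $X_+$ to a stage if
\begin{equation}\label{eq:marg}
\sD(\Gamma^k_+)=\bar Q_k-C_k,\qquad\textstyle\sum_k\Gamma_+^k=\Delta_+.
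\end{equation}
These equations are consistent, in that
\begin{equation}\label{eq:cons}
\textstyle\sD(\Delta_+)=\sum_k(\bar Q_k-C_k).
\end{equation}
This is seen by expanding the diagonal blocks of $q(X_+)$, since $c(X_+)_{ii}=0$ and $(k,i)$ is active for exactly $ab$ values of $k$.

We next show that
\begin{equation}\label{eq:C}
\|C_k\|=O(\eta^2),\qquad\dev(C_\bullet)=O(\eta).
\end{equation}
The first bound follows from \eqref{eq:Y} and \eqref{eq:F}. These also give $C_k=\bar Q_k(C_k'-C_k'')\bar Q_k+O(\eta/\sqrt n)$, where
\[
\textstyle C_k'=\sum_iY_{ik}Y_{ki},\qquad C_k''=\sum_iY_{ik}P_{ki}Y_{ki}
\]
are positive semidefinite with norm at most $16\eta^2$. The $i$th block of $C_k'$ is $T_if\,\Gamma^kfT_i^*$, so (R4) gives $\dev(C'_\bullet)\le8\eta^2\dev(\Gamma^\bullet)\le8\eta$. The $i$th block of $\sum_kC_k''$ is $E_iYQ_iYE_i$, which is $O(1)$ by \eqref{eq:YQ}. Thus $\|C''_\bullet\|_{\rm c}^2\le16\eta^2\|\sum_kC_k''\|=O(\eta^2)$. Now \eqref{eq:comp}, with $P=I$ and $M_k=Q_k$, proves \eqref{eq:C}.

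\subsection{Construction of $\Gamma^k_+$}
Let $K_k$ be the projection onto $\ker R\cap\ker Q_k$, and let $M_k=\bar R-K_k$. Then $M_k$ and $\bar Q_k-K_k$ are the projections onto the ranges of $\bar RQ_k$ and $\bar Q_kR$, respectively. By \eqref{eq:geo}, the non-zero singular values of these two operators are at least $(1-\epsilon^2)^{1/2}$. Hence $M_k\le2\bar RQ_k\bar R$ and $\bar Q_k-K_k\le2\bar Q_kR\bar Q_k$. As $Q_k$ commutes with $E_i$, \eqref{eq:geo} and \eqref{eq:loc} yield
\begin{equation}\label{eq:K}
\textstyle\sum_kM_k\le10I,\qquad\|(\bar Q_k-K_k)E_i\|\le\epsilon.
\end{equation}

Let $\mathbb W$ be the real space of tuples $w=(D_1,\dots,D_n,\Sigma)$ of self-adjoint operators on $L$ such that $D_k$ is block diagonal, $D_kQ_k=0$, $\Sigma R=0$, and $\sD(\Sigma)=\frac1n\sum_kD_k$. We norm $\mathbb W$ by the largest operator norm of an entry. For self-adjoint $G_k=K_kG_kK_k$, the tuple
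\[
\textstyle\sT(G_\bullet)=\big(\sD(G_1),\dots,\sD(G_n),\frac1n\sum_kG_k\big)
\]
lies in $\mathbb W$. By \eqref{eq:cons}, so does $w_*=((\bar Q_k-C_k)_k,\Delta_+/n)$, and \eqref{eq:marg} reads $\sT(\Gamma_+^\bullet)=w_*$.

For $w\in\mathbb W$ put
\[
A_k(w)=D_k+\Sigma-\sD(\Sigma),\qquad\sK w=\sT\big(K_\bullet A_\bullet(w)K_\bullet\big).
\]
We claim that $\|\sK w-w\|=O(n^{-1/2})\|w\|$. First, $\|A_k\|\le3\|w\|$ and $\sD(\bar Q_kA_k\bar Q_k)=D_k$, so \eqref{eq:K} gives $\|\sD(K_kA_kK_k)-D_k\|\le6\epsilon\|w\|$. Second, $\frac1n\sum_k\bar RA_k\bar R=\Sigma$ and
\[
\bar RA_k\bar R-K_kA_kK_k=M_kA_k\bar R+K_kA_kM_k.
\]
By \eqref{eq:K} and the inequality $\|\sum_kB_k^*G_k\|\le\|B_\bullet\|_{\rm c}\|G_\bullet\|_{\rm c}$, the mean of the right-hand side has norm at most $6\sqrt{10/n}\,\|w\|$. This proves the claim, so $\sK$ too is inverted by a Neumann series.

Let $w_0=w_*-\sT(K_\bullet)$. By \eqref{eq:K} and \eqref{eq:Dplus}, its $k$th entry is $-C_k+O(1/n)$ and its last entry is $O(\eta)$. Thus $w=\sK^{-1}w_0$ satisfies $\|w-w_0\|=O(\eta/\sqrt n)$. Define
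\[
\Gamma_+^k=K_k\big(I+A_k(w)\big)K_k.
\]
Then $\sT(\Gamma_+^\bullet)=\sT(K_\bullet)+w_0=w_*$, which is \eqref{eq:marg}.

\subsection{Regularity of the new stage}
We have $A_k(w)=A^0-C_k+O(\eta/\sqrt n)$, where $A^0=O(\eta)$ does not depend on $k$. By \eqref{eq:C}, both $\max_k\|A_k(w)\|$ and $\dev(A_\bullet(w))$ are $O(\eta)$. For small $\eta_0$ we therefore have $0\le\Gamma_+^k\le2K_k\le2\bar Q_k$. Moreover, by \eqref{eq:comp} and \eqref{eq:K},
\[
\dev(\Gamma_+^\bullet)\le\dev(K_\bullet)+O(\eta)\le\sqrt{10}+O(\eta)\le4.
\]
This gives (R4). Condition (R1) and the statement on $\ran\Delta_+$ follow from \eqref{eq:Dplus}. Since $C_k=\bar Q_kC_k\bar Q_k$ is small, we have $\bar Q_k/2\le\sD(\Gamma^k_+)\le\bar Q_k$, which gives (R2). If $E_i\Delta_+x=0$, then $E_i\Gamma_+^kx=E_i(\Gamma^k_+-\Delta_+/n)x$. The sum in (R3) is thus at most $2\dev(\Gamma_+^\bullet)^2\|x\|^2\le32\|x\|^2$.

Finally, let $\sigma$ be as in (d), and extend it by $-\sigma$ on each $L_k$. Then $T$, $J_{ik}$, $Y$, and $V$ anticommute with $\sigma$, while all the projections above commute with it. The maps $\sP$, $\sL$, and $\sK$ commute with conjugation by $\sigma$. Hence $Z$ anticommutes with $\sigma$, and $C_k$, $\Delta_+$, and $\Gamma^k_+$ commute with it. \hfill\IEEEQED

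\section{Proofs of Theorems~\ref{thm:ker}--\ref{thm:ur}}
We take $m_0\ge\eta_0^{-2}$, so that $\eta\le\eta_0$ in all three theorems. A hollow solution $U$ with the parameters \eqref{eq:ab} gives the optimal operator $\Phi=(I+U/a)^{1/2}$, whose kernel is the eigenspace of $U$ for $-a$. Direct sums, formed separately for each index $i$, preserve optimal operators of a given rate and unbiased pairs.

The \emph{null stage} has $H_i=\C$ and $X=0$, with $\Gamma^k=I-E_k$ in the hollow case and $\Gamma^k=I$ in the full case. It is regular, since $\Delta=ab\,I$, the $\Gamma^k$ are diagonal, the sum in (R3) vanishes, and $\dev(\Gamma^\bullet)\le1$. By (b), its dilation has no eigenvector with $\|v\|_0\le1/(36\eta^2)$.

For $|\cS|\ge2$, let $\one_\cS$ be the all-ones vector of $\C^\cS$, and let $B_\cS$ be the matrix on $\C^\cS$ with diagonal entries $1$ and off-diagonal entries $-1/(|\cS|-1)$. It annihilates $\one_\cS$ and acts as $|\cS|/(|\cS|-1)\le2$ on $\one_\cS^\perp$.

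\begin{IEEEproof}[Proof of Theorem~\ref{thm:ker}]
Here $\eta=1/a$ and $m\le\eta^{-2}$. Fix $\cS\in\fF$, and put $r=|\cS|$ and $\theta=a/(r-1)\le1$. On $H=\C^\cS$, with $H_i=\{0\}$ for $i\notin\cS$, let $X=a(B_\cS-I)$ and
\[
\Gamma^k=\begin{cases}B_\cS,&k\notin\cS,\\(1-\theta^2)B_{\cS\setminus\{k\}}\oplus0,&k\in\cS.\end{cases}
\]
The off-diagonal entries of $X$ equal $-\theta$, so \eqref{eq:s2} holds. Both sides of \eqref{eq:s1} are invariant under permutations of $\cS$, annihilate $\one_\cS$, and have diagonal entries $n-1-(r-1)\theta^2\ge n-r\ge n/2$. They are therefore the same multiple of $B_\cS$, and (R1) follows. Condition (R2) is clear.

In (R3) we may assume $i\in\cS$, and the hypothesis means that $x\perp\one_\cS$ and $x_i=0$. Then $(B_\cS x)_i=0$, and $(B_{\cS\setminus\{k\}}x)_i=x_k/(r-2)$ for $k\in\cS\setminus\{i\}$. The sum is thus at most $\|x\|^2$. Finally, $\dev(\Gamma^\bullet)\le\|\Gamma^\bullet-B_\cS\|_{\rm c}\le2\sqrt r\le a$, which is (R4).

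Theorem~\ref{thm:dil} now gives an optimal operator $\Phi_\cS$. By (a), its kernel contains $\one_\cS$. By (b), every kernel vector with $\|v\|_0\le m/36$ lies in $\ker(aI+X)=\C\one_\cS$. Let $\Phi$ be the direct sum of the $\Phi_\cS$, $\cS\in\fF$, and of the operator obtained from the null stage. A non-zero $v\in\ker\Phi$ has a non-zero component in the kernel of one summand, and this component is supported in $\supp v$. Both claims follow.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:bp}]
Let $U$ be the dilation of the hollow null stage, and let $s=\lfloor m/100\rfloor$. We have $m\le\min\{a^2,n-1\}=a/\eta$. By (c), the largest value $\beta$ of $\|E_\cS UE_{\cS'}\|$ over $|\cS|,|\cS'|\le s$ satisfies $\beta\le0.323\,a+O(1)<a/3$ for large $m_0$.

We now use a standard restricted isometry argument \cite{Candes}. Let $Uv=-av$ with $v\ne0$. Sort the components of $v$ by decreasing norm, and group them into sets $\cS_0,\cS_1,\dots$ of size $s$, the last possibly smaller. Then $\sum_{j\ge1}\|E_{\cS_j}v\|\le\|v\|_1/\sqrt s$, so
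\[
a\|E_{\cS_0}v\|\le\beta\big(\|E_{\cS_0}v\|+\|v\|_1/\sqrt s\big).
\]
Hence $\|E_{\cS_0}v\|_1\le\frac{\beta}{a-\beta}\|v\|_1<\|v\|_1/2$. For $\|x\|_0\le s$ we get $\|x+v\|_1\ge\|x\|_1+\|v\|_1-2\|E_{\cS_0}v\|_1>\|x\|_1$, so \HBP{} recovers $x$.

The second claim uses Maurey's sampling argument. Let $\Phi$ be any optimal operator of rate $m$, let $y\in\Ha^{(1)}$ be a unit vector, and put $z_k=\Phi(y-aU_{k1}y)$ for $k\ge2$. Then $\|z_k\|^2=a^2-1$ and $\sum_kz_k=a\Phi(bI-U)y=0$. The inner products of distinct $z_k$ thus have non-positive mean. Consequently, some set $\cS\subseteq\{2,\dots,n\}$ of size $t=\lceil m\rceil$ satisfies $\|\frac1t\sum_{k\in\cS}z_k\|^2\le a^2/t$. The signal $v=y-\frac at\sum_{k\in\cS}U_{k1}y$ has $\|v\|_0=t+1$ and $\|v\|_1=1+a$. The signal $\Pi v$ has the same samples, and
\[
\|\Pi v\|_1\le\sqrt n\,\|\Pi v\|=\sqrt m\,\|\Phi v\|\le a.
\]
Hence \HBP{} does not return $v$.
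\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ur}]
Let $U$ be a full solution that anticommutes with a block-diagonal self-adjoint unitary $\sigma$, and let $\Ha_1$ and $\Ha_2$ be the eigenspaces of $\sigma$ for $1$ and $-1$. With $\Hb=\Ha_2$, the operators $\Phi=n^{-1/2}U|_{\Ha_1}$ and $\Psi=I$ form an unbiased pair. If $\Phi u=v$, then $U(u+v)=\sqrt n(u+v)$. The null stage with $\sigma=I$ therefore gives an unbiased pair with no support pair of total size at most $n/36$.

Members of $\fF$ in which one set is a singleton, and hence the other is $[n]$, are flat support pairs of every unbiased pair. For any other member, put $p=|\cU|$, $r=|\cV|$, and $\theta=\sqrt{n/(pr)}\le1$. Let $H=\C^\cU\oplus\C^\cV$, where $H_i$ is spanned by the at most two coordinate vectors labelled $i$. With $\chi$ denoting indicator functions, set $\sigma=I\oplus(-I)$ and
\begin{align*}
X&=\theta\,(\one_\cU\one_\cV^*+\one_\cV\one_\cU^*),\\
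\Gamma^k&=\big(1-\theta^2\chi_\cV(k)\big)B_\cU\oplus\big(1-\theta^2\chi_\cU(k)\big)B_\cV.
\end{align*}
Then \eqref{eq:s2} holds, and
\[
\textstyle\sum_k\Gamma^k=(n-n/p)B_\cU\oplus(n-n/r)B_\cV=nI-X^2.
\]
This operator is $n$ times a projection, so (R1) holds, and (R2) is clear. On $\ran\Delta$, each $\Gamma^k$ acts as a scalar in either summand, so the sum in (R3) vanishes. Since $\|\Gamma^k-I\|\le1$, we have $\dev(\Gamma^\bullet)\le\sqrt n=1/\eta$, which is (R4).

Theorem~\ref{thm:dil}(d) yields an unbiased pair. By (a), $\Phi\one_\cU=\sqrt{p/r}\,\one_\cV$. Suppose that $\Phi u=v$ and $\|u\|_0+\|v\|_0\le n/36$. By (b), $u+v$ lies in $H$ and satisfies $X(u+v)=\sqrt n(u+v)$, so $u$ and $v$ are multiples of $\one_\cU$ and $\one_\cV$. As in the proof of Theorem~\ref{thm:ker}, the direct sum of these pairs and of the pair from the null stage has both required properties.
\end{IEEEproof}

\end{document}
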